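# The coordination complexity of risk-averse scenario decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many rounds of coordination are needed to solve a convex risk-averse multistage problem by scenario decomposition. Scenario costs are bounded Lipschitz functions of $d$ nonanticipative variables. Computation is free, and only the length of the scenarios' replies is limited. For every finite tree and every coherent measure of risk, we give a method whose error after $R$ rounds is $O\big((d\ln R+\ln\Lambda)\,\phi(1/R)/R\big)$. Here $\Lambda$ bounds the densities in the risk envelope, and $\phi(\pi)$ is the largest risk of a cost in $[0,1]$ with mean at most $\pi$. For law-invariant measures, nested or applied to the total cost, the method is optimal in the worst case up to a factor $R^{o(1)}$. This holds when the horizon $T$ is proportional to $\ln R$, and $d$ and the logarithms of the inverse scenario probabilities are at most $\ln^4R$. For nested measures the optimal error is $R^{-\alpha+o(1)}$, with an explicit exponent. It equals 2 for the expectation. For every other law-invariant one-step measure it equals 1, once $T/\ln R$ exceeds a constant depending on that measure.

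**Keywords** dynamic measures of risk · scenario decomposition · self-concordant barriers · communication complexity

## 1 Introduction

Scenario decomposition solves a multistage stochastic program through an exchange between a master and deterministic subproblems, one per scenario. Progressive hedging [15] is the classical example. Collado, Papp and Ruszczyński [5] carried the approach over to nested coherent measures of risk [16]. They treated the problem as a family of risk-neutral ones, indexed by the densities in the risk envelope, and studied convergence without a rate. Their premise was that dynamic measures of risk make decomposition harder. We ask whether this is true of the best possible method, and by how much.

Existing estimates do not answer this question. The analysis of splitting methods gives an error $O(1/R)$ after $R$ rounds [9], but its constant involves the optimal multipliers. These scale with the densities, which can be exponentially large in the horizon. The bounds for interior-point and cutting-plane decomposition [6, 19] grow with the number of scenarios. Those for dual dynamic programming [18] concern stagewise models with a small state. The closest work is that of Lan and Zhang [10]. They consider one decision shared by all scenarios, and find that risk aversion does not change the dimension-free order of the number of rounds.

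For multistage problems we find that risk aversion can square the number of rounds. The governing quantity is the risk $\phi(1/R)$ of a loss that occurs with probability $1/R$. For bounded Lipschitz costs, an error of order $\phi(1/R)/R$ is attainable on every tree, up to a factor linear in the dimension of one scenario and logarithmic in the other data (Theorem 1). We then consider horizons $T=\lceil\theta\ln R\rceil$, with polylogarithmic dimension and at most quasi-polynomially small probabilities. If a law-invariant measure $\sigma$ is nested over the stages, the best possible worst-case error is $R^{-\alpha+o(1)}$, where

$$
\alpha=\alpha(\theta)=1+\sup_{1\le r\le\infty}\Big\{\frac1r-\theta\ln c_r\Big\}\tag{1}
$$

and $c_r$ is the norm of $\sigma$ on nonnegative elements of $L^r$ (Theorem 3). Theorem 4 gives the rate when $\sigma$ is applied once to the total cost. For the mean–semideviation of [5] with coefficient $\kappa>0$, the exponent is 2 when the measure is applied once. It is 1 when the measure is nested and $\theta\ge8/\kappa^2$. The slowdown is thus caused by the nesting.

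The method uses the entropic barrier of Bubeck and Eldan [4], the averaging weights of accelerated methods [11], local norms as in online learning [1], and an exponential potential as in price-directive decomposition [8]. The lower bound uses pointer chasing [13], a variant of which was applied to low-dimensional linear programming in [2], and set systems with small intersections [14]. The main difficulty there is that every step of a convex encoding of pointer chasing amplifies errors. We arrange the tree so that these amplifications do not compound.

Section 2 defines the problem and the class of methods, and section 3 treats rare events. Sections 4 and 5 develop the method. Section 6 constructs the hard problems. Section 7 derives the optimal rates, and section 8 gives examples. The communication bound is proved in the appendix.

## 2 The Problem and the Class of Methods

Consider a finite tree with levels $0,\dots,T$. Its leaves $s\in\Omega$ are the scenarios, with probabilities $p_s\ge p_{\min}>0$. Decisions are attached to the inner nodes, and some levels may carry none. The decisions along scenario $s$ form a vector $x^s\in[-1,1]^d$, $d\ge1$. We write $\mathcal X$ for the set of these nonanticipative policies.

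The total cost in scenario $s$, after minimization over its final recourse, is $f^s(x^s)$. We assume throughout that $f^s:[-1,1]^d\to[0,1]$ is convex and 1-Lipschitz in $\|\cdot\|_\infty$. The problem is

$$
\rho^*=\min_{x\in\mathcal X}\rho(f(x)),\qquad \rho(Z)=\max_{\delta\in\Delta}\mathbb E[\delta Z],\tag{2}
$$

where $\Delta$ is a nonempty convex compact set of densities. The *error* of $x$ is $\rho(f(x))-\rho^*$. We put $\Lambda=\max_{\delta\in\Delta}\|\delta\|_\infty\le1/p_{\min}$.

Let $\sigma$ be a law-invariant coherent measure of risk on the bounded random variables of an atomless space. It is monotone in the increasing convex order [7, Sec. 4.5], and in particular $\sigma\ge\mathbb E$. It gives two instances of (2):

- the *static* measure $\rho=\sigma$;
- the *nested* measure $\rho=\rho_0\circ\dots\circ\rho_{T-1}$, where $\rho_t$ applies $\sigma$ to the conditional law at each node of level $t$.

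The envelope of the nested measure consists of all compositions of kernels selected from the one-step envelopes [5, Thm. 1]. Each one-step envelope contains the original conditional probabilities.

A *decomposition method* has a master, which knows the tree and $\rho$, and one agent for each scenario, which also knows $f^s$. In each *round* the master sends an arbitrary message to every agent, and every agent replies with $B$ bits. After $R\ge2$ rounds the master outputs a policy. Memory, computation and randomization are unrestricted. Section 6.2 explains why our lower bound covers the usual methods, whose replies are real vectors.

## 3 The Risk of Rare Events

Define

$$
\phi(\pi)=\max\{\rho(Z):0\le Z\le1,\ \mathbb EZ\le\pi\},\qquad 0<\pi\le1 .
$$

This is an analogue of the fundamental function of a rearrangement-invariant norm [3]. Clearly $\pi\le\phi(\pi)\le1$. The next lemma bounds risk by an expectation.

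**Lemma 1** *For every random variable $\xi\ge0$ and all $\Gamma>0$, $L_0\ge0$,*

$$
\rho(\xi)\le\phi(1/R)\Big(\mathbb E\big[R\xi+\Gamma^{-1}e^{\Gamma\xi-L_0}\big]+\tau\Big),\qquad \tau=\frac{L_0+\ln(\Lambda R)}{\Gamma}.
$$

*Proof* Write $\phi=\phi(1/R)$, fix $\delta\in\Delta$, and let $A=\{\delta>R\phi\}$. If $P(A)>1/R$, then $Z=\mathbb 1_A/(RP(A))$ has mean $1/R$ and risk greater than $\phi$, which is impossible. Hence $P(A)\le1/R$ and $\mathbb E[\delta\mathbb 1_A]\le\phi$. Pointwise,

$$
\delta\xi\le R\phi\,\xi+\tau\delta\mathbb 1_A+\Lambda(\xi-\tau)_+ .
$$

The last term is at most $\Lambda\Gamma^{-1}e^{\Gamma(\xi-\tau)}=(R\Gamma)^{-1}e^{\Gamma\xi-L_0}$. Take expectations and use $1/R\le\phi$. □

For $1\le r\le\infty$ let

$$
c_r=\sup\{\sigma(Y):Y\ge0\text{ finitely valued},\ \|Y\|_r\le1\}\in[1,\infty].
$$

Then $c_\infty=1$. Applying the definition at each node gives $\|\rho_t(Y)\|_r\le c_r\|Y\|_r$ for $Y\ge0$. Thus the nested measure satisfies, on every tree,

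$$
\phi(\pi)\le c_r^{\,T}\pi^{1/r}.\tag{3}
$$

## 4 Scenario Models

Fix a scenario and omit its index. Put

$$
\mathcal B=[-1,1]^d\times[0,2],\qquad K=\{(x,z)\in\mathcal B:f(x)\le z\},\qquad \xi(v)=\operatorname{dist}_\infty(v,K).
$$

The Lipschitz condition gives

$$
f(x)\le z+2\xi(x,z),\qquad (x,z)\in\mathcal B.\tag{4}
$$

In round $j$ the agent sends two convex models of $K$, and the master then selects a point $v_j\in\mathcal B$. In this section the points $v_j$ are arbitrary. We write

$$
W_j=\tfrac12j(j+1),\qquad W=W_R,\qquad \bar v=\frac1W\sum_{j=1}^Rjv_j .
$$

### 4.1 The Logarithmic Laplace Transform

For a convex body $C\subset\mathbb R^D$ let

$$
\Phi(y)=\ln\Big(\frac1{\operatorname{vol}C}\int_Ce^{\langle y,v\rangle}dv\Big).
$$

Its gradient $g(y)$ and Hessian $H(y)$ are the mean and covariance of the density proportional to $e^{\langle y,v\rangle}$ on $C$. We write $\|u\|_H=\langle u,Hu\rangle^{1/2}$.

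By [4], $\Phi$ is self-concordant and its conjugate is a self-concordant barrier for $C$. The standard estimates [12, Ch. 2] give, whenever $r=\|u\|_{H(y)}<1$,

$$
g(y)+H(y)u\in C,\tag{5}
$$

$$
\Phi(y+u)\le\Phi(y)+\langle g(y),u\rangle+\frac{r^2}{2(1-r)},\tag{6}
$$

$$
\|g(y+u)-g(y)-H(y)u\|_{H(y+u)^{-1}}\le\frac{r^2}{(1-r)^2}.\tag{7}
$$

The last two follow by integration from $(1-r)^2H(y)\preceq H(y+u)\preceq(1-r)^{-2}H(y)$.

For $v^*\in C$ and $0<t\le1$, restricting the integral to $(1-t)v^*+tC$ yields

$$
\Phi(y)\ge\langle y,v^*\rangle+D\ln t-t\max_{v,v'\in C}\langle y,v-v'\rangle.\tag{8}
$$

### 4.2 The Quadratic Model

Take $C=K$. The agent keeps a vector $Y_j$, with $Y_0=0$, and we write $g_j=g(Y_j)$ and $H_j=H(Y_j)$. Set $a_0=g_0$. In round $j$ it computes

$$
b_j=g_{j-1}+\tfrac{j-1}2(g_{j-1}-a_{j-1}),\qquad A_j=\tfrac1{512}W_jH_{j-1}.
$$

It sends approximations $\tilde b_j$ and $\tilde A_j\succeq0$, with entrywise errors at most $1/(2R^2)$. They define the model

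$$
m_j(v)=\max_{\|y\|_1\le1}\Big\{\langle y,v-\tilde b_j\rangle-\tfrac12\langle y,\tilde A_jy\rangle\Big\}.\tag{9}
$$

The master returns $v_j$ and a maximizer $y_j$ in (9) at $v=v_j$. The agent then sets

$$
u_j=\tfrac{j}{512}y_j,\qquad Y_j=Y_{j-1}+u_j,\qquad a_j=g_{j-1}+H_{j-1}u_j .
$$

**Lemma 2** *All $a_j$ belong to $K$, and for every $v^*\in K$,*

$$
\frac1W\sum_{j=1}^Rj\langle y_j,v_j-v^*\rangle\ge\xi(\bar v)-O\Big(\frac{d\ln R}{R^2}\Big),
$$

*with an absolute constant.*

*Proof* Optimality of $y_j$ means that $n_j=v_j-\tilde b_j-\tilde A_jy_j$ satisfies $\langle y_j,n_j\rangle=\|n_j\|_\infty$. Thus

$$
v_j=b_j+A_jy_j+n_j+\zeta_j,\qquad\|\zeta_j\|_\infty\le R^{-2}.\tag{10}
$$

Put $r_0=0$ and $r_j=\|u_j\|_{H_{j-1}}$. We show by induction that $r_j\le1/8$. If $r_{j-1}\le1/8$, then (7) bounds the $H_{j-1}^{-1}$-norm of $g_{j-1}-a_{j-1}$ by $r_{j-1}/4$. Since $A_jy_j=\frac{j+1}2H_{j-1}u_j$, equation (10) gives

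$$
\langle u_j,v_j-g_{j-1}\rangle\ge\tfrac{j+1}2r_j^2-\tfrac{j-1}8r_jr_{j-1}+\tfrac j{512}\big(\|n_j\|_\infty-R^{-2}\big).\tag{11}
$$

Both $v_j$ and $g_{j-1}$ lie in $\mathcal B$, so the left side is at most $2j/512$. If $r_j>1/8$, the first two terms on the right sum to more than $3j/512$, a contradiction. This completes the induction, and (5) gives $a_j\in K$.

Using $2r_jr_{j-1}\le r_j^2+r_{j-1}^2$, we obtain

$$
\sum_j\Big(\tfrac{j+1}2r_j^2-\tfrac{j-1}8r_jr_{j-1}\Big)\ge\sum_j\Big(\tfrac{j+1}2-\tfrac j8\Big)r_j^2\ge\tfrac78\sum_jr_j^2 .
$$

By (6), $\Phi(Y_j)-\Phi(Y_{j-1})\le\langle g_{j-1},u_j\rangle+\frac47r_j^2$. Sum (11) over $j$, and apply (8) to $Y_R$ with $t=1/W$. Since $\|Y_R\|_1\le W/512$, the result is

$$
\frac1W\sum_jj\langle y_j,v_j-v^*\rangle\ge\frac1W\sum_jj\|n_j\|_\infty-R^{-2}-\frac{512(d+1)\ln W+2}{W}.
$$

Finally, the definitions give $j(b_j+A_jy_j)=W_ja_j-W_{j-1}a_{j-1}$. Hence

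$$
\bar v=a_R+\frac1W\sum_jj(n_j+\zeta_j).
$$

As $a_R\in K$, we have $\xi(\bar v)\le W^{-1}\sum_jj\|n_j\|_\infty+R^{-2}$. □

### 4.3 The Exponential Model

Lemma 2 will control the mean violation. To control its tail, take for $C$ the body of valid inequalities

$$
C=\Big\{(c,\beta)\in\mathbb R^{d+1}\times\mathbb R:\ \|c\|_1\le1,\ \max_{v\in K}\langle c,v\rangle\le\beta\le3\Big\}.
$$

Write $\hat v=(v,-1)$. The maximum of $\langle\cdot,\hat v\rangle$ over $C$ is $\xi(v)$. For $v\in\mathcal B$, its values on $C$ lie in $[-5,2]$. Let

$$
\eta_j=\frac j{8R},\qquad\Gamma=\sum_{j=1}^R\eta_j=\frac{R+1}{16},\qquad V_j=\sum_{i\le j}\eta_i\hat v_i,
$$

and, with $g$ and $H$ now belonging to this body,

$$
\ell_j(v)=\langle g(V_{j-1}),\hat v\rangle+\tfrac12\|\hat v\|_{H(V_{j-1})}.
$$

The agent sends a convex function $\tilde\ell_j$ with $\ell_j-1/R\le\tilde\ell_j\le\ell_j$ on $\mathcal B$. It obtains one by rounding $g$ and $H^{1/2}$ and subtracting a constant. The master keeps weights $\omega_0=1$, $\omega_j=\omega_{j-1}e^{\eta_j\tilde\ell_j(v_j)}$, and uses the convex model

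$$
M_j(v)=\frac{\omega_{j-1}}{\eta_j}\Big(e^{\eta_j\tilde\ell_j(v)}-1\Big).
$$

**Lemma 3** *We have $M_j\le0$ on $K$. With $L_0=(d+2)\ln(R+1)+1$,*

$$
\frac1W\sum_{j=1}^RjM_j(v_j)\ge\Gamma^{-1}\big(e^{\Gamma\xi(\bar v)-L_0}-1\big).
$$

*Proof* By (5), the point $g+H\hat v/(2\|\hat v\|_H)$ belongs to $C$. Its product with $\hat v$ is $\ell_j(v)$. Hence $\ell_j\le\xi$, which proves the first assertion.

The norm $\|\hat v_j\|_H$ is the standard deviation of a variable with values in $[-5,2]$. Thus $\|\eta_j\hat v_j\|_H\le1/2$, and (6) gives

$$
\Phi(V_j)-\Phi(V_{j-1})\le\eta_j\ell_j(v_j).
$$

Sum these inequalities, and apply (8) to $V_R=\Gamma(\bar v,-1)$ with $t=1/(R+1)$. We obtain

$$
\ln\omega_R\ge\Phi(V_R)-\Gamma/R\ge\Gamma\xi(\bar v)-L_0 .
$$

Since $j/W=\eta_j/\Gamma$, the sum in the lemma telescopes to $(\omega_R-1)/\Gamma$. □

## 5 Master Problem

In round $j$ the master chooses a policy $x$ and cost estimates $z$, with $v^s=(x^s,z^s)$, by solving

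$$
\min_{x\in\mathcal X,\ z\in[0,2]^\Omega}\ \rho(z)+2\phi(1/R)\sum_{s\in\Omega}p_s\big[R\,m_j^s(v^s)+M_j^s(v^s)\big].\tag{12}
$$

By (9), this is a continuous convex–concave problem in $(v,y)$ on compact convex sets. The master takes a saddle point $(v_j,y_j)$ and sends each agent its components. After $R$ rounds it outputs $\bar x=W^{-1}\sum_jjx_j$.

**Theorem 1** *For every problem (2), this deterministic method uses replies of $O(d^2\ln(dR))$ bits and returns $\bar x\in\mathcal X$ with*

$$
\rho(f(\bar x))-\rho^*\le C_0\,(d\ln R+\ln\Lambda)\,\frac{\phi(1/R)}R,
$$

*where $C_0$ is an absolute constant.*

*Proof* Write $\phi=\phi(1/R)$. Let $x^*$ solve (2), and let $v^*=(x^*,f(x^*))$. Then $v^{*s}\in K^s$, so $M_j^s(v^{*s})\le0$. With $y_j$ fixed, $v_j$ minimizes the saddle function. Therefore

$$
\rho(z_j)+2\phi\,\mathbb E\big[R\langle y_j,v_j-v^*\rangle+M_j(v_j)\big]\le\rho^* .
$$

Average with weights $j/W$, and put $\xi^s=\operatorname{dist}_\infty(\bar v^s,K^s)$. Convexity of $\rho$ and Lemmas 2 and 3 give

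$$
\rho(\bar z)+2\phi\,\mathbb E\big[R\xi+\Gamma^{-1}e^{\Gamma\xi-L_0}\big]\le\rho^*+\phi\cdot O\Big(\frac{d\ln R}R\Big).
$$

By (4) and coherence, $\rho(f(\bar x))\le\rho(\bar z)+2\rho(\xi)$. Lemma 1 bounds $2\rho(\xi)$ by the second term on the left plus $2\phi\tau$. Since $\tau=O((d\ln R+\ln\Lambda)/R)$, the estimate follows.

Each reply contains $O(d^2)$ numbers. They are polynomially bounded in $dR$, because $a_j,g_j\in K$ and the covariances have bounded entries. Precision $(dR)^{-O(1)}$ suffices, and adding a small multiple of the identity keeps $\tilde A_j$ positive semidefinite. □

The proof used only that $\mathcal X$ is convex, compact and known to the master. Further convex constraints known to the master can therefore be imposed exactly.

## 6 A Family of Hard Problems

### 6.1 The Tree

A *block* of depth $w$ is a tree in which all nodes of one level have the same number of equally likely children, together with a nonempty subset $A$ of its leaves. Denote its leaves by $Y$. Its automorphisms act transitively on $Y$.

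Fix a block, a probability measure $q_A$ on $A$, and integers $k\ge2$, $h\ge1$, $n\ge4$. Assume that

$$
P(A)\le\frac1{12k}.
$$

Let $U$ be a set of $n$ *pointers*, and put

$$
\gamma=\frac1{6k},\qquad m=\lceil72k\ln n\rceil,\qquad J=\{1,\dots,m\}\times Y .
$$

Given automorphisms $g_{u,l}$ for $u\in U$ and $l\le m$, define $S_u=\{(l,y)\in J:y\in g_{u,l}A\}$. Let $\mu_u$ be the distribution on $S_u$ which draws $l$ uniformly and then draws $y$ from the image of $q_A$ under $g_{u,l}$.

We choose the automorphisms so that

$$
\mu_u(S_{u'})\le\gamma\qquad\text{for all }u\ne u'.\tag{13}
$$

This is possible. For independent uniform automorphisms, $\mu_u(S_{u'})$ is an average of $m$ independent variables in $[0,1]$, each with mean $P(A)\le\gamma/2$. By Chernoff's inequality it exceeds $\gamma$ with probability at most $e^{-m/(36k)}\le n^{-2}$. A union bound gives (13).

A *unit* consists of one stage with $km$ equally likely outcomes $(i,l)$, $i\le k$, $l\le m$, followed by a copy of the block. Our tree is formed by stacking $h$ units. It has $h(w+1)$ stages and $N=(k|J|)^h$ equally likely scenarios.

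The nodes at the boundaries of the units are called *junctions*. The root has height $h$ and the leaves have height 0. A junction $\nu$ of positive height has successors $(\nu,i,b)$, where $i\le k$ and $b\in J$.

Put $L=k^h$. The unknown data are maps $\tau_1,\dots,\tau_L:U\to U$. A fixed $u_0\in U$ determines the *true pointers* $u_t=\tau_t(u_{t-1})$.

Each junction of height $j$ is assigned an interval of $k^j$ consecutive indices. The root receives $(0,L]$. The successor $(\nu,i,b)$ receives the $i$th of the $k$ equal parts of the interval of $\nu$. In particular, each scenario receives one index $t$.

### 6.2 The Costs

Every junction $\nu$ has a *port* $z_\nu=(z^0,z^-,z^+)\in\mathbb R\times\mathbb R^J\times\mathbb R^J$. The decision at a junction of positive height consists of the ports of all its successors. The root also decides its own port. There are no other decisions, so

$$
d=(1+hk|J|)(1+2|J|).\tag{14}
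$$

Let $e(u,u')=(1,\mathbb 1_{S_u},\mathbb 1_{S_{u'}})$. Let $\mathcal P$ be the convex hull of the origin and of the vectors $(z,(z_{i,b}))$ given by

$$
z=e(v_0,v_k),\qquad z_{i,b}=\mathbb 1_{\{b\in S_{v_{i-1}}\}}\,e(v_{i-1},v_i),\tag{15}
$$

as $v_0,\dots,v_k$ range over $U$. A scenario $s$ with index $t$ has three kinds of requirements:

1. The root port belongs to $\operatorname{conv}\{e(u_0,u):u\in U\}$.
2. At each junction $\nu$ of positive height on its path, $(z_\nu,(z_{\nu,i,b}))\in\mathcal P$.
3. Its own port belongs to $\operatorname{conv}\big(\{0\}\cup\{e(u,\tau_t(u)):u\in U\}\big)$.

Let $\varepsilon_s$ be the largest $\|\cdot\|_\infty$-distance by which one of these requirements fails, and set $f^s=\varepsilon_s/2$. This is a polyhedral convex function satisfying the assumptions of section 2. It depends on the unknown data only through $\tau_t$.

The optimal value is zero. To see this, call the root active. At an active junction use (15), with the true pointers at the division points of its interval. Call a successor active if its port is nonzero, and use the origin at inactive junctions. All requirements are then met.

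The three polytopes have 0–1 vertices. Hence the epigraph of $f^s$ is described by inequalities with encoding length polynomial in $d$ [17, Thm. 10.2]. A vertex solution of the linear subproblem of [5] is determined by $d+1$ of these inequalities. A solution of a progressive hedging subproblem is determined by the master's query and at most $d+1$ of them. On our family, such replies can therefore be sent with a number of bits polynomial in $d$.

### 6.3 Propagation of Errors

For the analysis we define a measure $q^*$ on the scenarios. At each junction it draws $i$ uniformly. It then draws $b$ from $\mu_u$, where $u$ is the true pointer at the start of the $i$th subinterval.

**Lemma 4** *There is a rule, independent of $\tau_1,\dots,\tau_L$, which recovers $u_L$ from every policy satisfying $\mathbb E_{q^*}f(x)\le(2k)^{-h}/66$.*

*Proof* Put $I(u,u')=1-\mu_u(S_{u'})$. By (13), this number is zero if $u=u'$ and lies in $[1-\gamma,1]$ otherwise. Let $u^-$ and $u^+$ be the true pointers at the ends of the interval of a junction $\nu$. Define the linear function

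$$
G_\nu(z)=-z^0+2\langle\mu_{u^-},z^-\rangle-\langle\mu_{u^+},z^+\rangle .
$$

Its coefficients have $\ell_1$-norm 4, and

$$
G_\nu(e(u,u'))=I(u^+,u')-2I(u^-,u).
$$

At a leaf, $G_s\le0$ on the polytope of requirement 3. Indeed, $G_s(e(u,\tau_t(u)))$ is zero if $u=u^-$, and at most $1-2(1-\gamma)\le0$ otherwise. Hence $G_s(z_s)\le4\varepsilon_s$.

Now let $\nu$ have positive height, with true pointers $v_0^*,\dots,v_k^*$ at its division points. Define

$$
\bar G_i=\sum_{b\in J}\mu_{v_{i-1}^*}(b)\,G_{\nu,i,b}(z_{i,b}).
$$

Consider a point (15), and put $\chi_i=\mathbb 1_{\{v_i\ne v_i^*\}}$. Then

$$
\bar G_i=\mu_{v_{i-1}^*}(S_{v_{i-1}})\big[I(v_i^*,v_i)-2I(v_{i-1}^*,v_{i-1})\big].
$$

If $\chi_{i-1}=0$, this is at least $(1-\gamma)\chi_i$. If $\chi_{i-1}=1$, it is at least $-2\gamma$, by (13). In both cases

$$
\chi_i\le\beta\chi_{i-1}+\frac{\bar G_i}{1-\gamma},\qquad\beta=\frac{1+\gamma}{1-\gamma}.
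$$

Since $k\ge2$, we have $\beta^k\le e^{4/11}\le2(1-\gamma)$. Iterating the last inequality gives

$$
G_\nu(z)\le\chi_k-2(1-\gamma)\chi_0\le\sum_{i=1}^k\frac{\beta^{k-i}}{1-\gamma}\,\bar G_i.\tag{16}
$$

The inequality between the outer members is linear, so it holds on all of $\mathcal P$. The coefficients of the $\bar G_i$ lie in $[1,2]$. Consequently it fails by at most $4(2k+1)$ times the distance from $\mathcal P$.

Let $\mathcal E_\nu$ be the mean of $\varepsilon_s$ when the rule defining $q^*$ is started at $\nu$. By nonanticipativity, the distance from $\mathcal P$ at $\nu$ is at most $\varepsilon_s$ for every scenario through $\nu$. It is therefore at most $\mathcal E_\nu$. Induction on the height $j$ in (16) yields

$$
G_\nu(z_\nu)\le C_j\mathcal E_\nu,\qquad C_0=4,\quad C_j=2kC_{j-1}+4(2k+1).
$$

Solving this recursion gives $C_h+4\le11(2k)^h$.

The rule is as follows. Choose a point $\sum_u\lambda_ue(u_0,u)$ of the polytope in requirement 1 nearest to the root port, and output a pointer with the largest weight. This point is within $\mathcal E_{\rm root}=2\mathbb E_{q^*}f(x)$ of the port. Evaluating $G_{\rm root}$ at it, we obtain

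$$
(1-\gamma)(1-\lambda_{u_L})\le(C_h+4)\,\mathcal E_{\rm root}\le\tfrac13 .
$$

Thus $\lambda_{u_L}>1/2$. □

**Theorem 2** *Suppose that*

$$
n\ge8L^3(NB+\ln n),\tag{17}
$$

*and let the maps $\tau_t$ be independent and uniformly distributed. Every method with fewer than $k^h$ rounds returns, with probability at least $1/2$, a policy satisfying*

$$
\mathbb E_{q^*}f(x)>\frac{(2k)^{-h}}{66}.
$$

*For a nested measure and a suitable $q_A$, its expected error on some problem of the family is at least*

$$
\frac1{132}\Big(\frac{\rho_{\rm bl}(\mathbb 1_A)}{2k}\Big)^h,\tag{18}
$$

*where $\rho_{\rm bl}$ is the nested measure on the block.*

*Proof* Fix all random choices of the method. Each reply is then a function of one map $\tau_t$ and of the earlier replies. At most $NB$ bits are sent per round. By Lemma 6 in the appendix, the master identifies $u_L$ with probability at most $1/2$. Lemma 4 gives the first assertion.

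For the second, choose $q$ in the envelope of the block with $q(A)=\rho_{\rm bl}(\mathbb 1_A)$, and let $q_A=q(\cdot\mid A)$. By law invariance, the image of $q$ under any automorphism is also in this envelope.

At each junction, draw $(i,l)$ uniformly and then follow the image of $q$ under $g_{u,l}$. Here $u$ is the true pointer at the start of the $i$th subinterval. The resulting measure $\tilde q$ is a composition of admissible kernels, and $\tilde q\ge q(A)^hq^*$. Since $f\ge0$,

$$
\rho(f(x))\ge q(A)^h\,\mathbb E_{q^*}f(x).
$$

As $\rho^*=0$, averaging over the maps proves (18). □

## 7 Optimal Rates

Fix $\theta>0$ and $c>0$. Consider all problems (2) with

$$
T=\lceil\theta\ln R\rceil,\qquad d\le\ln^4R,\qquad\ln(1/p_{\min})\le\ln^4R,\tag{19}
$$

and any reply length $B$ between $\ln^{10}R$ and $R^c$. Let $e(R)$ be the infimum, over all methods with $R$ rounds, of the worst expected error on this class. For large $R$, Theorem 1 applies, and $d\ln R+\ln\Lambda=R^{o(1)}$.

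In Theorem 2 we shall keep the block and $k$ fixed, and take

$$
h=\Big\lfloor\frac{\ln R}{\ln k}\Big\rfloor+1,\qquad n=\big\lceil\exp(\ln^{5/4}R)\big\rceil.\tag{20}
$$

Then $R<k^h\le kR$ and $\ln N=O(\ln R\ln\ln R)$. By (14), $d=O(\ln^{7/2}R)$. Hence (17) and the last two conditions of (19) hold for large $R$. If $h(w+1)\le T$, we complete the tree with deterministic stages.

It remains to find good blocks. For $a\ge0$ define

$$
F(a)=\inf\Big\{-\frac1w\ln\rho_{\rm bl}(\mathbb 1_A):\ \text{blocks of any depth }w\ge1\text{ with }P(A)\le e^{-aw}\Big\}.
$$

**Lemma 5** *The function $F$ is nondecreasing and 1-Lipschitz, and $\theta F(1/\theta)\le\alpha(\theta)-1$.*

*Proof* Stack two blocks and take the product of their sets. The depths add and the probabilities multiply. By positive homogeneity, the risks multiply too. Stacking suitable numbers of copies shows that $F$ is midpoint convex.

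It is clearly nondecreasing. Also $0\le F(a)\le a$: take one leaf of a block with $\lceil e^{aw}\rceil$ leaves, use $\sigma\ge\mathbb E$, and let $w\to\infty$. Thus $F$ is convex, with slopes in $[0,1]$.

Put $a=1/\theta$, and let $1/r\in[0,1]$ be a subgradient of $F$ at $a$. The subgradient inequality shows that every block satisfies

$$
\rho_{\rm bl}(\mathbb 1_A)\le P(A)^{1/r}\,e^{w(a/r-F(a))}.\tag{21}
$$

If $r=\infty$, then $F(a)\le F(0)=0$, and we are done. Otherwise let $X\ge0$ be a variable on $b$ equally likely atoms. On the $b$-ary tree of depth $w$, let $Z$ be the product of $w$ independent copies of $X$. Then

$$
\rho_{\rm bl}(Z)=\sigma(X)^w,\qquad\|Z\|_r=\|X\|_r^w .
$$

The variable $Z$ takes at most $(w+1)^b$ values. For each value $v$ we have $vP(Z=v)^{1/r}\le\|Z\|_r$. Apply subadditivity, and then (21) to each level set:

$$
\sigma(X)^w\le(w+1)^b\,\|X\|_r^w\,e^{w(a/r-F(a))}.
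$$

Letting $w\to\infty$ gives $\sigma(X)\le e^{a/r-F(a)}\|X\|_r$. This extends to all finitely valued $X\ge0$, by rounding their tail probabilities upward to rational numbers. Hence $\ln c_r\le a/r-F(a)$. Multiply by $\theta$ and compare with (1). □

**Theorem 3** *For the nested measure generated by any law-invariant coherent $\sigma$,*

$$
e(R)=R^{-\alpha(\theta)+o(1)}\qquad(R\to\infty).
$$

*The method of section 5 attains this rate.*

*Proof* For every fixed $r$ with $c_r<\infty$, Theorem 1 and (3) bound the error by $R^{-1-1/r+\theta\ln c_r+o(1)}$. This proves the upper estimate.

For the lower estimate put $a=1/\theta$ and fix $\eta>0$. Since $F(a+\eta)\le F(a)+\eta$, there is a block with

$$
P(A)\le e^{-(a+\eta)w},\qquad\rho_{\rm bl}(\mathbb 1_A)\ge e^{-(F(a)+2\eta)w}.
$$

By stacking copies, we may take $w$ arbitrarily large. Put $k=\lfloor e^{(a+\eta)w}/12\rfloor$. For large $w$ we have $k\ge2$ and $\ln k>a(w+1)$. With the choice (20), it follows that $h(w+1)\le\theta\ln R$ for large $R$. Then (18) gives

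$$
e(R)\ge\frac{2^{-h}e^{-(F(a)+2\eta)wh}}{132\,kR}\ge\frac1{132\,k}\,R^{-1-\theta F(a)-2\theta\eta-\theta/w}.
$$

Apply Lemma 5. Let $R\to\infty$, then $w\to\infty$, and finally $\eta\to0$. □

Let $\phi_\sigma(\pi)$ be the value of $\sigma$ on the indicator of an event of probability $\pi$.

**Theorem 4** *For the static measure $\rho=\sigma$, with $\sigma$ law-invariant and coherent, and for every $\theta>0$,*

$$
e(R)=R^{-1+o(1)}\,\phi_\sigma(1/R).
$$

*The method of section 5 attains this rate.*

*Proof* A variable in $[0,1]$ with mean at most $\pi$ is dominated by such an indicator in the increasing convex order. Thus $\phi\le\phi_\sigma$, and Theorem 1 gives the upper estimate. The same domination gives $\phi_\sigma(t\pi)\ge t\phi_\sigma(\pi)$ for $0\le t\le1$.

Use a block of depth one with $12k$ leaves, and let $A$ be a single leaf. For large fixed $k$ and large $R$, we have $2h\le T$. The measure $q^*$ is uniform on a set $A^*$ of probability $(12k)^{-h}$.

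For $Z\ge0$, the variable $(\mathbb E_{q^*}Z)\mathbb 1_{A^*}$ is a conditional expectation of $Z\mathbb 1_{A^*}$. Hence

$$
\sigma(Z)\ge\phi_\sigma\big((12k)^{-h}\big)\,\mathbb E_{q^*}Z .
$$

The first assertion of Theorem 2 and the inequality $k^h\le kR$ now give

$$
e(R)\ge\frac{(2k)^{-h}}{132}\,\phi_\sigma\big((12k)^{-h}\big)\ge\frac{24^{-h}}{132\,k^2}\cdot\frac{\phi_\sigma(1/R)}R .
$$

Here $24^{-h}\ge R^{-\ln24/\ln k}/24$, and $k$ is arbitrarily large. □

## 8 Examples

For the expectation, $c_r=1$ for all $r$, so $\alpha=2$. No other one-step measure keeps this exponent over long horizons.

**Corollary 1** *Let $\sigma\ne\mathbb E$ be law-invariant and coherent. Let $\zeta\not\equiv1$ be a density in its envelope on a finite probability space. Then $\alpha(\theta)=1$ whenever $\theta\ge1/\mathbb E[\zeta\ln\zeta]$.*

*Proof* Such a density exists, because $\sigma$ and $\mathbb E$ differ on some finitely valued variable. For finite $r$, the variable $\zeta^{1/r}$ has $L^r$-norm one. Jensen's inequality gives

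$$
c_r\ge\mathbb E[\zeta\,\zeta^{1/r}]\ge\exp\big(\mathbb E[\zeta\ln\zeta]/r\big).
$$

Every term in the supremum (1) is therefore nonpositive, and the term $r=\infty$ is zero. □

The mean–semideviation $\mathbb EZ+\kappa\mathbb E(Z-\mathbb EZ)_+$, with $0<\kappa\le1$, has the density $\zeta=1\pm\kappa/2$ on a fair coin. For this density $\mathbb E[\zeta\ln\zeta]\ge\kappa^2/8$.

The Average Value at Risk with densities bounded by $M$ has $c_r=M^{1/r}$. The upper bound follows from Hölder's inequality, and an indicator of probability $1/M$ attains it.

Evaluating the static measures on indicators as well, we obtain the following rates on the class (19).

| Measure of risk | Optimal error, up to $R^{o(1)}$ |
|---|---|
| Expectation | $R^{-2}$ |
| Static mean–semideviation | $R^{-2}$ |
| Static mean–semideviation of order $r$, $\kappa>0$ | $R^{-1-1/r}$ |
| Nested Average Value at Risk | $R^{-\max\{1,\ 2-\theta\ln M\}}$ |
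| Nested mean–semideviation, $\theta\ge8/\kappa^2$ | $R^{-1}$ |

These results count rounds, and not arithmetic operations. Our agents compute means and covariances of log-concave distributions, which is more work than one linear subproblem. The lower bounds are worst-case statements over trees and costs. Their instances have few nonanticipative variables per scenario, but quasi-polynomially many scenarios and constraints. Particular trees, such as two-stage ones in low dimension, admit faster methods.

## A Pointer Chasing

The following is a form of the standard argument originating in [13]. We prove it for the protocols that we need.

**Lemma 6** *Let $\tau_1,\dots,\tau_L$ be independent uniform maps of a set of size $n\ge4$, and let $u_t=\tau_t(u_{t-1})$ with $u_0$ fixed. In each round, player $t$ broadcasts a function of $\tau_t$ and of the messages of earlier rounds. The players send $NB$ bits in total per round. Under (17), any guess based on $L-1$ rounds equals $u_L$ with probability at most $1/2$.*

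*Proof* Let player $j$ also announce $u_j$ in round $j$. Denote the record of the first $j$ rounds by $\Pi_j$. The maps consistent with a given record form a product set. Hence they are conditionally independent given $\Pi_j$.

Let $D_j$ be the expected total variation distance between the law of $u_{j+1}$ given $\Pi_j$ and the uniform law. Then $D_0=0$.

Fix $1\le j\le L-1$. Let $\Pi'$ consist of $\Pi_{j-1}$ and the message of player $j+1$ in round $j$. Let $D(u)\in[0,1]$ be the distance from uniform of the law of $\tau_{j+1}(u)$ given $\Pi'$.

By conditional independence, the law of $\tau_{j+1}$ given $\Pi_j$ equals its law given $\Pi'$. Likewise, the law of $u_j$ given $\Pi'$ equals its law given $\Pi_{j-1}$. Therefore

$$
D_j=\mathbb E\,D(u_j)\le D_{j-1}+\frac1n\sum_u\mathbb E\,D(u).
$$

The entries of $\tau_{j+1}$ are independent. The sum of their mutual informations with $\Pi'$ is thus at most the entropy of $\Pi'$, which is at most $L(NB+\ln n)$. Pinsker's and Jensen's inequalities give

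$$
\frac1n\sum_u\mathbb E\,D(u)\le\sqrt{\frac{L(NB+\ln n)}{2n}}\le\frac1{4L}.
$$

Hence $D_{L-1}\le1/4$, and a guess succeeds with probability at most $1/n+1/4\le1/2$. □
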